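# A Square-Root Threshold for the Hybrid Gradient-Projection Algorithm When the Gradient Is Lipschitz Only on the Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid gradient-projection algorithm evaluates the gradient of the objective slightly outside the constraint set $C$. We determine how much regularity it needs there. The objective is convex and continuously differentiable on a Hilbert space. Its gradient is $L$-Lipschitz on $C$, and at distance $t$ from $C$ the Lipschitz estimate may fail by $\omega(t)$, where $\omega$ is a concave modulus. Suppose that the weights and steps satisfy $\theta_n\to0$, $\sum\theta_n=\infty$, $\theta_n/\lambda_n\to0$ and $\limsup\lambda_n<2/L$. We prove that the algorithm converges in norm to the intended minimizer on all such problems if and only if $\lambda_{n+1}^2\omega(\theta_n)^2=o(\theta_n)$ in an averaged sense. For a constant step and $\omega(t)=kt^\alpha$, this means $\alpha>1/2$. At $\alpha=1/2$ the iterates can converge only weakly, and already in the plane they can converge to a wrong minimizer. For bounded $C$ we also bound the limiting error. For a constant step, $\alpha=1/2$ and small $k$, this bound is sharp within a factor of 20.

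## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$ and distance function $d_C$. We are concerned with the problem
$$\min_{x\in C}f(x),\tag{1.1}$$
where $f$ is convex, the solution set $S$ is nonempty, and $\nabla f$ is $L$-Lipschitz on $C$ for some $L>0$.

The gradient-projection algorithm of Levitin and Polyak [1] converges in general only weakly. Xu [2] obtained norm convergence by mixing in a contraction $h:C\to C$:
$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)P_C(x_n-\lambda_n\nabla f(x_n)).\tag{1.2}$$
Tian and Li [3] added a strongly monotone operator $F$, as in Yamada's hybrid steepest descent method [4]:
$$y_n=P_C(x_n-\lambda_n\nabla f(x_n)),\qquad x_{n+1}=\theta_n\gamma h(x_n)+(I-\mu\theta_nF)y_n.\tag{1.3}$$
They take $\theta_n\to0$ with divergent sum and $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$, both sequences being of bounded variation. They show that (1.3), like its implicit counterpart, converges in norm to the solution of
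$$x^*\in S,\qquad\langle(\mu F-\gamma h)x^*,x-x^*\rangle\ge0\quad(x\in S).\tag{1.4}$$

Unlike (1.2), the scheme (1.3) can leave $C$, where nothing has been assumed about $\nabla f$. In [3] an additive hypothesis is imposed on $C$. It includes $C+C\subset C$, and so excludes every bounded set other than $\{0\}$.

Two other remedies are known. One can project a second time in each iteration, as Ceng, Ansari and Yao [5] do. One can also assume that $\nabla f$ is $L$-Lipschitz on the whole space, as Sabach and Shtern [6] do for a related method. The latter is a real restriction, since Drori [7] showed that a smooth convex function on a convex set need not have a convex extension with the same constant.

We ask how far the theorem of [3] extends to arbitrary $C$ when the algorithm is left unchanged. Let $f$ be convex and continuously Fréchet differentiable on $H$, with
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+\omega(d_C(x))\qquad(x\in H,\ y\in C).\tag{1.5}$$
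Here $\omega$ is a *modulus*: a continuous, strictly increasing, concave function on $[0,\infty)$ with $\omega(0)=0$. Condition (1.5) holds, for instance, if $\nabla f$ is $L$-Lipschitz on $C$ and has modulus of continuity $\omega$ on $H$. We call sequences $\theta_n\in(0,1)$ and $\lambda_n>0$ *admissible* if
$$\theta_n\to0,\qquad\sum_n\theta_n=\infty,\qquad\frac{\theta_n}{\lambda_n}\to0,\qquad\limsup_n\lambda_n<\frac2L.\tag{1.6}$$

Our main result, Theorem 3.4, states that admissible sequences give $x_n\to x^*$ on all these problems if and only if
$$\lim_{n\to\infty}\ \sup_{l\ge n}\ \frac{\sum_{j=n}^l\lambda_{j+1}^2\,\omega(\theta_j)^2}{1+\sum_{j=n}^l\theta_j}=0.\tag{1.7}$$
In particular, the theorem of [3] on (1.3) extends to the class (1.5) exactly when $\omega(t)=o(\sqrt t)$. Necessity is proved, for each choice of sequences, on the positive cone of $\ell^2$ with an objective that is linear on the cone.

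For constant steps we also give examples in $\mathbb R^2$ and $\mathbb R^4$ that converge to a wrong minimizer. Their gradients are sums of a globally Lipschitz and a globally $\frac12$-Hölder map. The second example matches the error bound of Theorem 3.7 up to an absolute constant. In contrast, solutions of the implicit scheme converge to $x^*$ for every modulus (Theorem 3.1).

The usual theory of inexact iterations does not reach this threshold. It allows errors that are summable or $o(\theta_n)$ (see [8]), and $\omega(\theta_n)$ is neither for any modulus. Regularized subgradient methods such as Maingé's [9] need no smoothness, but they use vanishing steps. We know of no earlier necessary and sufficient condition in the setting (1.5).

Several ingredients have precedents. That nonsmoothness of a convex function can enter estimates quadratically is familiar from inexact oracles [10]. Inequalities are chained along a segment in [7]. Bounded variation conditions, which we do not use, are known to be dispensable for averaged mappings [11]. Our example in $\ell^2$ activates one new coordinate per step, as in the lower bounds of [12], and smooths a maximum in the manner of [13]. The drift in the finite-dimensional examples resembles the motion of oscillating gradient methods towards flat minima [14].

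## 2. Preliminaries

A *problem of class $(L,\omega)$* consists of the following data:

- $H$, $C$ and a convex, continuously Fréchet differentiable $f:H\to\mathbb R$ satisfying (1.5), with $S\ne\emptyset$;
- a $\kappa$-Lipschitz, $\eta$-strongly monotone map $F:H\to H$ and a $\rho$-Lipschitz map $h:H\to H$;
- constants $\mu,\gamma>0$ with $m:=\mu\eta-\gamma\rho>0$.

The operator $A=\mu F-\gamma h$ is Lipschitz and $m$-strongly monotone, so (1.4) has a unique solution $x^*$. Put $f^*=f(x^*)$. Concavity gives $\omega(Rt)\le R\omega(t)$ for $R\ge1$.

All our examples are *anchored* at some $u\in H$. This means that $\mu=\gamma=1$, that $h$ is a constant $c_0\in C$, and that $Fy=y+c_0-u$. In this case
$$x_{n+1}=(1-\theta_n)y_n+\theta_nu,\qquad m=1,\qquad x^*=P_Su.$$

**Lemma 2.1** (see [15] and [16, Theorem 2.5]). *If $\varphi$ is convex with $L$-Lipschitz gradient on an open convex subset of a Hilbert space, then on that set*
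$$\|\nabla\varphi(a)-\nabla\varphi(b)\|^2\le L\langle\nabla\varphi(a)-\nabla\varphi(b),a-b\rangle.$$

**Lemma 2.2.** *Let $\Pi$ be the orthogonal projection onto the closed linear span of $C-C$. For $a,b\in C$,*
$$\|\Pi(\nabla f(a)-\nabla f(b))\|^2\le L\langle\nabla f(a)-\nabla f(b),a-b\rangle.$$

*Proof.* Let $K\subset C$ be a polytope containing $a$ and $b$, and let $V=\operatorname{span}(K-K)$. On the relative interior of $K$, the restriction of $f$ has the $L$-Lipschitz gradient $P_V\nabla f$. Lemma 2.1 and continuity give the inequality with $P_V$ in place of $\Pi$. The spaces $V$ form a directed family whose union is dense in the range of $\Pi$, so it remains to take the supremum over $V$. ∎

**Lemma 2.3.** *Let $\nu>0$ and $\alpha,\beta\ge0$. Suppose that, for $N\le n\le l$, we have $0\le\nu\theta_n\le1$ and*
$$a_{n+1}\le(1-\nu\theta_n)a_n+e_n,\qquad\sum_{j=n}^le_j\le\alpha\sum_{j=n}^l\theta_j+\beta.$$
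*Then $a_{l+1}\le a_N\prod_{j=N}^l(1-\nu\theta_j)+\alpha/\nu+\beta$.*

*Proof.* When the recursion is unrolled, $e_j$ receives the weight $\pi_j=\prod_{i=j+1}^l(1-\nu\theta_i)$. These weights are nonnegative and nondecreasing, and $\pi_l=1$. Hence $\sum\pi_j(e_j-\alpha\theta_j)$ is a convex combination of tail sums of $e_j-\alpha\theta_j$, and is at most $\beta$. Also $\sum\pi_j\nu\theta_j\le1$ by telescoping. ∎

**Lemma 2.4.** *For every $c>0$ there is $K>0$ such that*
$$-2\langle Ax^*,y-x^*\rangle\le c(1+\|y-x^*\|^2)+K(f(y)-f^*)\qquad(y\in C).$$

*Proof.* Otherwise choose a violating point $y_K$ for each $K=1,2,\dots$. These points are bounded, and $f(y_K)\to f^*$. A weak cluster point $\bar y$ therefore lies in $S$ and satisfies $-2\langle Ax^*,\bar y-x^*\rangle\ge c$. This contradicts (1.4). ∎

**Lemma 2.5.** *Let $x\in H$, $\lambda>0$, $z=P_C(x-\lambda\nabla f(x))$ and $D=\|x-z\|$. Then*
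$$2\lambda\langle\nabla f(x),z-x^*\rangle\le2\langle x-z,z-x^*\rangle=\|x-x^*\|^2-\|z-x^*\|^2-D^2,\tag{2.1}$$
$$f(z)-f^*\le\langle\nabla f(x),z-x^*\rangle+LD^2+\omega(d_C(x))D.\tag{2.2}$$

*Proof.* The first assertion is the variational characterization of $P_C$. For the second, convexity gives
$$f(z)-f^*\le\langle\nabla f(z),z-x\rangle+\langle\nabla f(x),x-x^*\rangle,$$
and (1.5) bounds $\langle\nabla f(z)-\nabla f(x),z-x\rangle$. ∎

## 3. Main Results

We begin with the implicit scheme of [3],
$$x_s=s\gamma h(x_s)+(I-s\mu F)P_C(x_s-\lambda_s\nabla f(x_s)),\qquad0<s<1,\tag{3.1}$$
which places no restriction on the modulus.

**Theorem 3.1.** *Consider a problem of class $(L,\omega)$. Let $\lambda_s>0$ be bounded, with $s/\lambda_s\to0$ as $s\to0$. Then every family of solutions of (3.1) converges in norm to $x^*$ as $s\to0$. For anchored problems, (3.1) has exactly one solution for each $s$.*

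*Proof.* Write $x_s=y-sG$, where $y=P_C(x_s-\lambda_s\nabla f(x_s))$ and $G=\mu Fy-\gamma h(x_s)$. Put $R=\max\{1,\|G\|,\|y-x^*\|\}$. Since $\|G-Ay\|\le\gamma\rho s\|G\|$, for small $s$ we have $R^2\le B(1+\|y-x^*\|^2)$, with $B$ independent of $s$. Lemma 2.5, with $D\le sR$, gives
$$\langle G,y-x^*\rangle+\frac{\lambda_s}s(f(y)-f^*)\le\lambda_s(Ls+\omega(s))R^2.$$
On the other hand,
$$m\|y-x^*\|^2\le\langle G,y-x^*\rangle+\gamma\rho sR^2-\langle Ax^*,y-x^*\rangle.$$
By Lemma 2.4, for every $c>0$ and all small $s$ we obtain $m\|y-x^*\|^2\le c(1+\|y-x^*\|^2)$. Thus $y\to x^*$ and $x_s\to x^*$.

In the anchored case, (3.1) says that $x_s=su+(1-s)y$, where $y$ minimizes over $C$ the continuous, strongly convex function
$$\frac{\lambda_s}{1-s}f(su+(1-s)y)+\frac s2\|y-u\|^2.$$
This minimizer exists and is unique. ∎

For the explicit scheme, the map $P_C(I-\lambda\nabla f)$ need not be Lipschitz on any neighbourhood of $C$. The next lemma takes the place of nonexpansiveness. Its leading coefficient tends to $L/4$, which allows us to treat all steps below $2/L$.

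**Lemma 3.2.** *Let $0<\xi\le1$, $x\in H$ and $y,z\in C$. Put $r=\|x-y\|$ and $\Delta=\|z-y\|$. If $\|y-x^*\|\le R$ and $r\le\xi^8R$, then*
$$-\langle\nabla f(x),z-x^*\rangle\le\frac L4(1+2\xi)^2\Delta^2+\big((1+\xi)\omega(r)+6L\xi^5R\big)\Delta+r(Lr+\omega(r)).\tag{3.2}$$

*Proof.* For $0\le t\le1$ put
$$y_t=y+t(x^*-y),\qquad g_t=\nabla f(y_t),\qquad p(t)=\langle g_t-g_1,y-x^*\rangle\ge0.$$
Let $g=\nabla f(x)$ and $W=Lr+\omega(r)$, so that $\|g-g_0\|\le W$. Add the three inequalities
$$f(y_t)\ge f(x)+\langle g,y_t-x\rangle,\quad f(x)\ge f(y)+\langle g_0,x-y\rangle,\quad f(y)\ge f(y_t)+\langle g_t,y-y_t\rangle.$$
The result is
$$t\langle g_t-g,y-x^*\rangle\le\langle g-g_0,x-y\rangle\le Wr.$$
Set $Q=\langle g-g_1,y-x^*\rangle+Wr$. The case $t=1$ shows that $Q\ge0$, and for $t>0$ we obtain $p(t)\le Q+Wr/t$.

Now take $t=\xi^{2j+2}$ and $t'=\xi^{2j}$ for $j=0,1,2$. By Lemma 2.2,
$$\|\Pi(g_t-g_{t'})\|^2\le L(t'-t)(p(t)-p(t'))\le Lt'p(t)\le L\xi^{2j}Q+LWr\xi^{-2}.$$
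Also $\|g_0-g_{\xi^6}\|\le L\xi^6R$. The triangle inequality yields
$$\|\Pi(g-g_1)\|\le W+L\xi^6R+(1+2\xi)\sqrt{LQ}+3\xi^{-1}\sqrt{LWr}.$$
The last term is at most $\xi W+\frac94Lr\xi^{-3}$. Since $r\le\xi^8R$, it follows that
$$\|\Pi(g-g_1)\|\le(1+2\xi)\sqrt{LQ}+(1+\xi)\omega(r)+6L\xi^5R.\tag{3.3}$$
Finally, $\langle g_1,z-x^*\rangle\ge0$ because $x^*\in S$. Hence
$$\langle g,z-x^*\rangle\ge Q-Wr-\|\Pi(g-g_1)\|\Delta.$$
Insert (3.3) and minimize over $Q\ge0$ to obtain (3.2). ∎

**Proposition 3.3.** *Let $0<\lambda\le b<2/L$, $0<c<(2-bL)/10$ and $0<\theta\le(c/100)^8$. Put*
$$\Lambda=c+\big(1-\tfrac12bL-5c\big)^{-1}.$$
*Suppose that $y\in C$, $\|y-x^*\|\le R$ and $r=\|x-y\|\le\theta R$. Then $z=P_C(x-\lambda\nabla f(x))$ satisfies*
$$\|z-x^*\|^2+2c\lambda(f(z)-f^*)\le\|x-x^*\|^2+\Lambda\lambda^2\omega(r)^2+c\theta R^2.\tag{3.4}$$

*Proof.* Put $\xi=\theta^{1/8}$, $D=\|x-z\|$ and $U=(D^2+\lambda^2\omega(r)^2+\theta R^2)^{1/2}$. Then $r\le\xi^5R\le\xi U$ and $\Delta\le D+\xi U\le2U$. Multiply (3.2) by $2\lambda$ and use $\lambda L\le2$ and $\lambda\omega(r)\le U$:
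$$\begin{aligned}-2\lambda\langle\nabla f(x),z-x^*\rangle&\le\tfrac12\lambda L(D+5\xi U)^2+2\lambda\omega(r)(D+3\xi U)+54\xi U^2\\&\le\tfrac12bLD^2+2\lambda\omega(r)D+95\xi U^2.\end{aligned}$$
By (2.2), the same quantity is also at most
$$4D^2+2\lambda\omega(r)D-2\lambda(f(z)-f^*).$$
Combine these two bounds with weights $1-c$ and $c$, and substitute into (2.1). Since $95\xi\le c$, the left side of (3.4) is at most
$$\|x-x^*\|^2-\big(1-\tfrac12bL-5c\big)D^2+2\lambda\omega(r)D+c\lambda^2\omega(r)^2+c\theta R^2.$$
Maximizing over $D$ proves (3.4). ∎

**Theorem 3.4.** *Fix $L>0$, a modulus $\omega$, and admissible sequences $\{\theta_n\}$, $\{\lambda_n\}$. The following are equivalent.*

*(a) Condition (1.7) holds.*

*(b) For every problem of class $(L,\omega)$ and every $x_0\in H$, the sequence (1.3) converges in norm to $x^*$.*

*If (a) fails, then (b) fails for an anchored problem in which $C$ is the positive cone of $\ell^2$, $f$ is linear on $C$, and $x_0=x^*$.*

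*Proof.* **(1) A recursion for the error.** Put
$$G_n=\mu Fy_n-\gamma h(x_n),\qquad a_n=\|x_n-x^*\|^2,\qquad R_n=\max\{1,\|G_n\|,\|y_n-x^*\|\}.$$
Then $x_{n+1}=y_n-\theta_nG_n$. Fix $b$ with $\limsup\lambda_n<b<2/L$, and let $c$ and $\Lambda$ be as in Proposition 3.3. We have
$$\langle G_n-Ax^*,y_n-x^*\rangle\ge\mu\eta\|y_n-x^*\|^2-\tfrac12\gamma\rho\,(a_n+\|y_n-x^*\|^2).$$
Expand $a_{n+1}$ and apply Lemma 2.4. With $q_n=1-(2\mu\eta-\gamma\rho)\theta_n$, we find that whenever $\theta_n\le c$,
$$a_{n+1}\le q_n\|y_n-x^*\|^2+\gamma\rho\theta_na_n+K\theta_n(f(y_n)-f^*)+3c\theta_nR_n^2.$$
For large $n$ we have $\frac12\le q_n\le1$ and $K\theta_n\le c\lambda_n$, and Proposition 3.3 applies with $x=x_n$, $y=y_{n-1}$, $\theta=\theta_{n-1}$ and $R=R_{n-1}$. It absorbs the term in $f(y_n)-f^*$ and gives
$$a_{n+1}\le(1-2m\theta_n)a_n+e_n,\tag{3.5}$$
where
$$e_n=\Lambda\lambda_n^2\,\omega(\theta_{n-1}\|G_{n-1}\|)^2+c\theta_{n-1}R_{n-1}^2+3c\theta_nR_n^2.$$

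**(2) Under (a), the sequence is bounded.** When $\mu\kappa\theta_n\le\frac12$, the identity $y_n=x_{n+1}+\theta_nG_n$ gives
$$\|G_n\|\le2\big(\|Ax^*\|+\mu\kappa\sqrt{a_{n+1}}+\gamma\rho\sqrt{a_n}\big).$$
Hence $R_n^2\le B(1+\max\{a_n,a_{n+1}\})$ for large $n$, with $B$ independent of $c$.

Next, $\omega(\theta_n\|G_n\|)\le R_n\omega(\theta_n)$ and $\sum_{j=n}^l\theta_{j-1}\le1+\sum_{j=n}^l\theta_j$. So (1.7) provides a large $N$ such that
$$\sum_{j=n}^le_j\le5c\Big(1+\sum_{j=n}^l\theta_j\Big)\max_{N-1\le j\le l}R_j^2\qquad(l\ge n\ge N).\tag{3.6}$$
Put $T_l=1+\max_{j\le l+1}a_j$. Lemma 2.3 gives
$$a_{i+1}\le a_N+5c\Big(1+\frac1{2m}\Big)BT_l\qquad(N\le i\le l).$$
Choose $c$ so small that the coefficient of $T_l$ is at most $\frac12$. Then $T_l\le2(1+\max_{j\le N}a_j)$ for all $l\ge N$.

**(3) Condition (a) implies (b).** We now know that $\bar R=\sup R_n<\infty$. For every sufficiently small $c$, (3.5), (3.6) and Lemma 2.3 give
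$$\limsup_na_n\le5c\Big(1+\frac1{2m}\Big)\bar R^2.$$
Let $c\to0$.

**(4) A prescribed orbit.** For the converse, let $H=\ell^2$ have the orthonormal basis $\mathbf e,\mathbf e_0,\mathbf e_1,\dots$, and write $x=z\mathbf e+\sum v_j\mathbf e_j$. Let $C$ be the cone of vectors with nonnegative coordinates, and take the anchor $u=-\mathbf e$. Put $w_n=\omega(\theta_n)/8$. We shall construct $f$ so that (1.3) produces
$$x_0=y_0=0,\qquad x_{n+1}=(1-\theta_n)y_n-\theta_n\mathbf e,\qquad y_{n+1}=(1-\theta_n)y_n+\lambda_{n+1}w_n\mathbf e_n.\tag{3.7}$$

The function $\Omega(s)=\frac18\int_0^s\omega$ is strictly convex. Using its tangent line at $\theta_n$, define
$$\ell_n(x)=\Omega(\theta_n)+w_n(-z-v_n-\theta_n).$$
These affine functions are negative on $C$. As $n\to\infty$ they tend to zero uniformly on bounded sets, and $\|\nabla\ell_n\|=\sqrt2\,w_n\to0$. We claim that
$$\ell_n(x)>0\quad\Longrightarrow\quad\|\nabla\ell_n\|\le\omega(d_C(x)).\tag{3.8}$$
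Indeed, choose $s_0\in(0,\theta_n)$ with $\omega(s_0)=\omega(\theta_n)/2$. Then
$$\theta_nw_n-\Omega(\theta_n)=\frac18\int_0^{\theta_n}(\omega(\theta_n)-\omega(s))\,ds\ge\frac{s_0w_n}2.$$
So $\ell_n(x)>0$ implies $s_0/2<-z-v_n\le\sqrt2\,d_C(x)$. It follows that $\omega(\theta_n)\le4\sqrt2\,\omega(d_C(x))$, which is (3.8).

At the point $x_{n+1}$ of (3.7) we have $z=-\theta_n$, $v_j>0$ for $j<n$, and $v_j=0$ for $j\ge n$. Therefore
$$\ell_j(x_{n+1})\le\Omega(\theta_n)=\ell_n(x_{n+1}).$$
For $j\ne n$, equality holds only if $j>n$ and $\theta_j=\theta_n$. Call such an index a *later tie* of $n$. Since $\ell_j(x_{n+1})\to0$ as $j\to\infty$, there is $\delta_n\in(0,\Omega(\theta_n)]$ such that $\ell_j(x_{n+1})\le\Omega(\theta_n)-\delta_n$ for every $j\ne n$ that is not a later tie.

Each value of $\theta_n$ occurs only finitely often. We can therefore choose $0<\sigma_n\le\delta_n/2$ such that $\sigma_j\ge2\sigma_n$ whenever $j$ is a later tie of $n$. Then $\sigma_n\to0$ and
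$$\ell_n(x_{n+1})-2\sigma_n\ge\max\{0,\ \ell_j(x_{n+1})-\sigma_j\}\qquad(j\ne n).\tag{3.9}$$

**(5) The objective.** Let $\Sigma$ be the set of nonnegative sequences $\pi$ with $\sum\pi_n\le1$, and define the convex function
$$\Phi(x)=\max_{\pi\in\Sigma}\sum_n\Big(\pi_n(\ell_n(x)-\sigma_n)-\tfrac12\sigma_n\pi_n^2\Big).$$
The set $\Sigma$ is compact in the product topology. The sum is strictly concave in $\pi$. It is jointly continuous in $(x,\pi)$, because its coefficients tend to zero uniformly for bounded $x$. Hence the maximizer $\pi(x)$ is unique and depends continuously on $x$.

The vector $g(x)=\sum\pi_n(x)\nabla\ell_n$ is a subgradient of $\Phi$ at $x$. It is norm continuous in $x$ because $\|\nabla\ell_n\|\to0$. The inequalities
$$0\le\Phi(x')-\Phi(x)-\langle g(x),x'-x\rangle\le\langle g(x')-g(x),x'-x\rangle$$
show that $\Phi$ is continuously Fréchet differentiable, with $\nabla\Phi=g$.

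If $\pi_n(x)>0$, then $\ell_n(x)>0$. Thus $\Phi=0$ on $C$, and (3.8) gives $\|\nabla\Phi(x)\|\le\omega(d_C(x))$. Consequently
$$f(x)=\omega(1)z+\Phi(x)$$
is linear on $C$ and satisfies (1.5). Its solution set is $S=C\cap\{z=0\}$, and $x^*=0$.

Inequality (3.9) is the first-order condition for the $n$th unit vector to be the maximizer at $x_{n+1}$. Hence
$$\nabla f(x_{n+1})=(\omega(1)-w_n)\mathbf e-w_n\mathbf e_n.$$
Since $P_C$ takes positive parts of coordinates, induction confirms that (1.3) generates (3.7).

**(6) Condition (b) implies (a).** By orthogonality,
$$\|y_{n+1}\|^2=(1-\theta_n)^2\|y_n\|^2+\tfrac1{64}\lambda_{n+1}^2\omega(\theta_n)^2.\tag{3.10}$$
Summation gives
$$\frac1{64}\sum_{j=n}^l\lambda_{j+1}^2\omega(\theta_j)^2\le\|y_{l+1}\|^2+2\sum_{j=n}^l\theta_j\|y_j\|^2.$$
If $x_n\to0$, then $y_n\to0$ by (3.7), and (1.7) follows. ∎

The cone in this proof satisfies $C+C\subset C$, so that inclusion alone does not prevent the failure.

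**Corollary 3.5.** *Let $\lambda_n>0$ and $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$. Then (1.3) converges in norm to $x^*$ for all problems of class $(L,\omega)$, all starting points and all admissible $\{\theta_n\}$ if and only if*
$$\omega(t)=o(\sqrt t)\qquad(t\to0).$$
*The condition remains necessary if only nonincreasing weights are allowed.*

*Proof.* The condition implies (1.7). If it fails, choose $t_i\downarrow0$ in $(0,1)$ with $\inf\omega(t_i)^2/t_i>0$. Repeat each $t_i$ often enough to obtain a nonincreasing sequence $\{\theta_n\}$ with divergent sum. This sequence violates (1.7). ∎

**Corollary 3.6.** *Let $\omega(t)=kt^\alpha$, where $k>0$ and $0<\alpha\le1$, and let $0<\lambda<2/L$.*

*(i) Let $\theta_n=(n+2)^{-p}$ and $\lambda_n=\lambda(n+2)^{-q}$, with $0\le q<p\le1$. Then statement (b) of Theorem 3.4 holds if and only if $q>p(\frac12-\alpha)$.*

*(ii) Let $\lambda_n\equiv\lambda$ and let $\{\theta_n\}$ be admissible. If $\alpha=\frac12$, there is a problem of class $(L,\omega)$ for which the iterates converge to $x^*$ weakly but not in norm. If $\alpha<\frac12$, there is one for which $\|x_n\|\to\infty$. In both cases $x_0=x^*$.*

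*Proof.* In (i), the ratio $\lambda_{n+1}^2\omega(\theta_n)^2/\theta_n$ has exact order $n^{p-2p\alpha-2q}$.

For (ii), use the orbit (3.7). Identity (3.10) expresses $\|y_{n+1}\|^2$ as a convex combination of $\|y_n\|^2$ and
$$\frac{\lambda^2k^2\theta_n^{2\alpha-1}}{64(2-\theta_n)}.$$
The latter term has weight $\theta_n(2-\theta_n)$, and these weights have divergent sum. Thus $\|y_n\|^2$ and $\|x_n\|^2$ tend to $\lambda^2k^2/128$ if $\alpha=\frac12$, and to infinity if $\alpha<\frac12$. Each coordinate of $x_n$ tends to zero, which gives weak convergence in the first case. ∎

On a bounded set, the error that remains when (1.7) fails can be estimated.

**Theorem 3.7.** *Consider a problem of class $(L,\omega)$ with $C$ bounded. Let $M>0$ satisfy $\|\mu Fy-\gamma h(y')\|\le M$ for all $y,y'\in C$. For admissible sequences with $\bar\lambda=\limsup\lambda_n$, and for every $x_0\in H$,*
$$\limsup_n\|x_n-x^*\|^2\le\frac1{(2-\bar\lambda L)m}\,\limsup_n\frac{\lambda_{n+1}^2\,\omega(M\theta_n)^2}{\theta_n}.\tag{3.11}$$
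*In particular, if $\lambda_n\equiv\lambda$ and $\omega(t)=k\sqrt t$, then*
$$\limsup_n\|x_n-x^*\|\le\lambda k\sqrt{\frac M{(2-\lambda L)m}}.\tag{3.12}$$

*Proof.* We have $\|G_n\|\le M+\gamma\rho\theta_{n-1}\|G_{n-1}\|$. Hence $\limsup\|G_n\|\le M$ and $\bar R=\sup R_n<\infty$.

We may assume that the upper limit on the right of (3.11) is finite. Let $\Theta$ be any larger number. By concavity, $\omega(\theta_n\|G_n\|)\le(1+o(1))\omega(M\theta_n)$. So for large $n$ the error in (3.5) satisfies
$$e_n\le(\Lambda\Theta+c\bar R^2)\theta_{n-1}+3c\bar R^2\theta_n.$$
Since $\sum_{j=n}^l\theta_{j-1}\le\theta_{n-1}+\sum_{j=n}^l\theta_j$, Lemma 2.3 applies with $\alpha=\Lambda\Theta+4c\bar R^2$ and with $\beta$ arbitrarily small. Therefore
$$\limsup_na_n\le\frac{\Lambda\Theta+4c\bar R^2}{2m}.$$
Let $c\to0$ and $b\downarrow\bar\lambda$, so that $\Lambda\to2/(2-\bar\lambda L)$, and then let $\Theta$ decrease to the upper limit. ∎

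A nonzero limiting error already occurs in the plane. For $d>0$, define $J_d:\mathbb R^2\to\mathbb R$ by
$$J_d(a)=\|a\|\quad(\|a\|\ge d),\qquad J_d(a)=\frac{\|a\|^2+d^2}{2d}\quad(\|a\|\le d).$$
This function is convex. Its gradient is the projection of $a/d$ onto the unit disc, and so is $(1/d)$-Lipschitz.

**Example 3.8.** Let $C=[3,4]\times[0,1]$, $u=(3,-1)$ and
$$f(t,z)=J_3(t,z)-t+\tfrac23(-z)_+^{3/2}.$$
Then (1.5) holds with $L=\frac13$ and $\omega(s)=\sqrt s$. We have $S=[3,4]\times\{0\}$ and $x^*=(3,0)$. Take $\lambda_n\equiv5<2/L$, any admissible nonincreasing weights $\theta_n\le\frac1{100}$, and $x_0=(4,0)$, so that $y_0=(4,0)$.

Suppose that $y_n=(4,0)$, and write $\theta=\theta_n$. Then $x_{n+1}=(4-\theta,-\theta)$, and
$$y_{n+1}\in[4-\theta,4]\times[5\sqrt\theta,6\sqrt\theta],\qquad x_{n+2}=(t,z)\in[4-2\theta,4]\times[4\sqrt\theta,1].$$
Put $p=\sqrt{t^2+z^2}\le\sqrt{17}$. The gradient step from $x_{n+2}$ has coordinates
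$$t+\frac{5z^2}{p(p+t)}\ge4-2\theta+\frac{80}{34}\theta>4,\qquad z\Big(1-\frac5p\Big)<0.$$
Thus $y_{n+2}=(4,0)$. Consequently $x_n\to(4,0)$, whereas the implicit path converges to $(3,0)$ by Theorem 3.1.

Finally, (3.12) has the correct dependence on its parameters, including the blow-up as $\lambda\to2/L$. Multiplying $\mu$ and $\gamma$ by a constant and dividing $\theta_n$ by it changes neither the iterates nor $M/m$, so we take $m=1$. Then $\operatorname{diam}C\le2M$, and it is natural to consider the range in which the bound is at most $M$.

**Theorem 3.9.** *Let $L,k,M>0$ and $0<\lambda<2/L$, and suppose that*
$$E:=\lambda k\sqrt{M/(2-\lambda L)}\le M.$$
*There are an anchored problem of class $(L,k\sqrt t)$ on a polytope $C\subset\mathbb R^4$, with $\sup_{y\in C}\|y-u\|\le M$, and a number $\varepsilon_0>0$ with the following property. If $\lambda_n\equiv\lambda$ and the admissible weights satisfy*
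$$\theta_0\le\varepsilon_0,\qquad1-\varepsilon_0\le\theta_{n+1}/\theta_n\le1,$$
*then, for a suitable $x_0\in\mathbb R^4$, the sequence (1.3) converges to a minimizer at distance $E/20$ from $x^*$. Moreover, $\nabla f$ is the sum of a globally $L$-Lipschitz map and a globally $\frac12$-Hölder map with constant $k$.*

For $0<p\le1$, the weights $\theta_n=(n+N)^{-p}$ qualify when $N$ is large.

*Proof.* **(1) The problem.** Put
$$\delta=2-\lambda L,\qquad d=E/20,\qquad\epsilon=\sqrt{\lambda L}/6<\tfrac14,\qquad\beta=L\delta d/6.$$
Note that $\lambda\beta=6\epsilon^2\delta d\le d/6$. In coordinates $(t,r,v,z)$, let
$$C=[d,2d]\times\{(r,v):|v|\le\epsilon r,\ r\le d\}\times[0,d],\qquad u=(d,0,0,-M/2),$$
$$f=z+\frac L2v^2+\beta\big(J_d(t,r)-t\big)+\frac k6\Big((v-\epsilon r-z)_+^{3/2}+(-v-\epsilon r-z)_+^{3/2}\Big).$$
The first three terms involve disjoint variables, and $\beta/d\le L$. Their sum therefore has an $L$-Lipschitz gradient. The gradient of the last term vanishes on $C$ and is $\frac12$-Hölder with constant at most $\frac k2(2+\epsilon^2)^{3/4}<k$. Thus $f$ is convex and satisfies (1.5).

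We have $S=[d,2d]\times\{0\}^3$ and $x^*=(d,0,0,0)$. On $C$, $\|y-u\|\le2d+M/2\le M$.

**(2) An invariant family.** Put $\theta_{-1}=\theta_0$ and $w_n=\frac k4\sqrt{M\theta_n/2}$, so that $\lambda^2w_n^2=\delta E^2\theta_n/32$. We prove by induction that, for $n\ge-1$,
$$x_{n+1}=\big((2-\theta_n)d,\ r_n,\ \pm\epsilon r_n,\ -M\theta_n/2\big),\qquad\sigma_n:=\frac{\epsilon\delta r_n}{\lambda w_n}\in\Big[\frac13,\frac23\Big].\tag{3.13}$$
Choose $x_0$ of this form. Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon_0$, uniformly in $n$ and in $\sigma_n\in[\frac13,\frac23]$.

Assume (3.13), with the plus sign by symmetry, and drop the index $n$. The number $r$ lies between two fixed positive multiples of $\sqrt\theta$. For small $\varepsilon_0$, therefore, only the first of the two positive parts in $f$ is active, and
$$p:=\sqrt{(2-\theta)^2d^2+r^2}=2d+o(1).$$
The point $x_{n+1}-\lambda\nabla f(x_{n+1})$ has coordinates
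$$t'=(2-\theta)d+\frac{\lambda\beta r^2}{p(p+(2-\theta)d)},\qquad r'=\Big(1-\frac{\lambda\beta}p\Big)r+\epsilon\lambda w,$$
$$v'=(1-\lambda L)\epsilon r-\lambda w,\qquad z'=-\frac{M\theta}2-\lambda(1-w).$$
Since $\lambda\beta r^2=75\sigma^2d^3\theta$ and $\sigma\ge\frac13$,
$$t'-2d\ge\Big(\frac{75}{72}-1+o(1)\Big)\theta d>0.$$
Furthermore $z'<0$, $r'>0$, and
$$-v'-\epsilon r'\ge\lambda w(1-\epsilon^2-\sigma)>0.$$
So $(r',v')$ lies beyond the opposite edge of the wedge $|v|\le\epsilon r$. Projection gives $y_{n+1}=(2d,r^+,-\epsilon r^+,0)$, where
$$r^+=\frac{r'-\epsilon v'}{1+\epsilon^2}=r+\frac{2\epsilon\lambda w-(\epsilon^2\delta+\lambda\beta/p)r}{1+\epsilon^2}.$$
Here $0<r^+<d$ for small $\varepsilon_0$, so the constraint $r\le d$ is inactive.

It follows that $x_{n+2}$ has the form in (3.13), with $r_{n+1}=(1-\theta_{n+1})r^+$. Put $\chi=4\epsilon^2\delta/(1+\epsilon^2)\in(0,1)$. Using $\lambda\beta/p=3\epsilon^2\delta+o(1)$ and $w_n/w_{n+1}=1+o(1)$, we obtain
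$$\sigma_{n+1}=(1-\chi)\sigma_n+\frac\chi2+o(1).$$
The main term lies in $[\frac13+\frac\chi6,\frac23-\frac\chi6]$. This closes the induction when $\varepsilon_0$ is small enough.

**(3) The limit.** By (3.13), $x_n\to(2d,0,0,0)$. This point belongs to $S$, and its distance from $x^*$ is $d=E/20$. ∎
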